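# Near-Ideal Recovery Factors Through a Decomposable Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahsen and Vidyasagar [1] showed that many compressed sensing algorithms are "near ideal," meaning that the error is bounded by a multiple of the sparsity index of the unknown vector plus a multiple of the noise level. They assume that the norm defining the sparsity index is decomposable. This paper proves a converse. Suppose that some decoder for an $m\times n$ matrix is near ideal of order $k\ge2$, with an approximation norm that is merely invariant under sign changes and an arbitrary error norm. Then the approximation norm dominates a decomposable norm for which the same matrix has a near-ideal decoder of order $\lceil k/2\rceil$, with a constant larger by a factor $O(m/k)$. This factor is independent of $n$ and is best possible. The result extends to group sparsity, and a reweighted group LASSO attains the bound once a restricted isometry block is appended. For Euclidean error, the ordinary LASSO with $O(m\log(en/m))$ measurements matches every scheme with $m$ measurements within a factor $7\sqrt{m/k}$. For group LASSO norms with arbitrary overlap, the factor is $7$.

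## 1 Introduction

Compressed sensing seeks to estimate a nearly sparse vector $x\in\mathbb R^n$ from measurements $y=Ax+\eta$, where $A$ has $m\ll n$ rows and $\|\eta\|_2\le\epsilon$. The basic algorithm is

$$\hat x=\operatorname*{argmin}_z\|z\|_1\quad\text{s.t.}\quad\|y-Az\|_2\le\epsilon, \tag{1}$$

which we call the LASSO, following [1]. Candès [7] showed that under the restricted isometry property (RIP),

$$\|\hat x-x\|_2\le C_0\,\sigma_k(x,\ell_1)/\sqrt k+C_2\,\epsilon, \tag{2}$$

where $\sigma_k(x,\ell_1)$ is the $\ell_1$-distance from $x$ to the $k$-sparse vectors.

In [1], see also [2], bounds of this type are extended to group sparsity and to other norms. That work separates the penalty norm, which is minimized, from the approximation norm, which defines the sparsity index. The penalty need only be $\gamma$-decomposable. The approximation norm, however, must be decomposable, a notion adapted from [16].

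This raises the question of whether decomposability is only a convenience of the proof. Could another approximation norm, with a specially designed matrix and an unrestricted decoder, give a guarantee that no decomposable norm gives? We determine how large such a gain can be. For conventional sparsity, and approximation norms invariant under sign changes, the results are as follows.

1. Every near-ideal inequality is implied by one with a decomposable approximation norm, at the cost of halving the order and losing a factor $O(m/k)$ (Theorem 2). After some rows are appended, minimizing the decomposable norm attains this bound at the full order (Theorem 3).
2. If the error is Euclidean, the inequality is implied by (2) itself, taken at order $3m$. The loss is $O(\sqrt{m/k})$ in general, and an absolute constant for 2-concave norms (Theorem 4).
3. The factor $m/k$ cannot be improved (Theorem 5).

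The closest earlier work is that of Cohen, Dahmen and DeVore [8]. They reduced the existence of a decoder to a null space inequality, and showed that the $\ell_2$ approximation norm permits essentially no compression. Their reduction is extended to general models in [6]. It tests a given matrix, but does not describe the norms for which a good matrix exists. Kashin and Temlyakov [13] related $\ell_1$ recovery to widths of the $\ell_1$-ball. In [19], $\ell_1$ is shown to be an optimal *penalty* according to criteria based on the RIP. Backurs et al. [3] treat general norms when the guarantee need only hold with high probability for each fixed $x$. In that model $\ell_2$ does permit compression, so our converse is specific to uniform guarantees. We know of no earlier result that derives decomposability from a recovery guarantee.

The proof combines three ideas from Banach space theory: a maximal determinant position in the manner of John [11] and Lewis [14], Maurey's empirical method [17], and Kalton's doubling argument for quasi-linear maps [12]. The conclusion is in the spirit of Maurey's factorization theorems [15].

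## 2 Preliminaries

Fix a partition $\mathcal G=\{G_1,\dots,G_g\}$ of $\{1,\dots,n\}$, and let $l=\max_i|G_i|$. The vector $z_\Lambda$ agrees with $z$ on $\Lambda$ and is zero elsewhere. For $k\ge l$, a set is **group $k$-sparse** if it is a union of groups and has at most $k$ elements. The **sparsity index** of $x$ in a norm $\|\cdot\|_X$ is

$$\sigma_{k,\mathcal G}(x,X)=\min\{\|x_{\Lambda^c}\|_X:\Lambda\text{ is group }k\text{-sparse}\}.$$

Conventional sparsity is the case $l=1$, and then we write $\sigma_k$.

**Definition 1.** A norm is **decomposable** if $\|z\|=\sum_i\|z_{G_i}\|$ for all $z$.

The definition in [1] is phrased for pairs of group sparse vectors, but the proofs there use this full additivity. For $l=1$, the decomposable norms are the weighted $\ell_1$-norms.

**Definition 2.** A norm is **sign-invariant** if $\|\sum_i\pm z_{G_i}\|=\|z\|$ for all $z$ and all signs. Such a norm is **$q$-concave**, where $2\le q<\infty$, if for all $z$ and all $\alpha_i,\beta_i\ge0$,

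$$\Big\|\sum_i\alpha_iz_{G_i}\Big\|^q+\Big\|\sum_i\beta_iz_{G_i}\Big\|^q\le\Big\|\sum_i(\alpha_i^q+\beta_i^q)^{1/q}z_{G_i}\Big\|^q. \tag{3}$$

Every sign-invariant norm is said to be $\infty$-concave.

Thus the general case of each theorem below is $q=\infty$. By convexity, a sign-invariant norm satisfies

$$\Big\|\sum_i\alpha_iz_{G_i}\Big\|\le\max_i|\alpha_i|\cdot\|z\|. \tag{4}$$

In particular, deleting groups does not increase it.

## 3 Problem Formulation

Three norms appear throughout:

- $\|\cdot\|_X$, the given approximation norm, which is sign-invariant;
- $\|\cdot\|_Y$, the error norm, which is arbitrary;
- $\|\cdot\|_Z$, a decomposable norm to be constructed.

**Definition 3.** The **near-ideal constant** $D_k(A;X,Y)$ is the infimum of those $D$ for which some map $\Delta:\mathbb R^m\to\mathbb R^n$ satisfies

$$\|\Delta(Ax)-x\|_Y\le D\,\sigma_{k,\mathcal G}(x,X)\quad\text{for all }x. \tag{5}$$

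The **null space constant** $N_k(A;X,Y)$ is the least $N$ such that

$$\|h\|_Y\le N\|h_{(\Lambda\cup\Lambda')^c}\|_X \tag{6}$$

for all $h\in\ker A$ and all group $k$-sparse $\Lambda,\Lambda'$. Either constant may be infinite.

A near-ideal algorithm in the sense of [1] satisfies (5) with $Y=\ell_2$, as is seen by setting $\epsilon=0$. If $\|\cdot\|_Z\le\|\cdot\|_X$, then (5) for $Z$ implies (5) for $X$. The problem is to reverse this implication for some decomposable $Z$. The obvious choice $g^{-1}\sum_i\|z_{G_i}\|_X$ can lose a factor $g$, which grows with $n$.

## 4 Known Results

A matrix $\Phi$ has the RIP of order $t$ with constant $\delta$ if $\big|\|\Phi u\|_2^2-\|u\|_2^2\big|\le\delta\|u\|_2^2$ for all $t$-sparse $u$. It has the **block RIP** of order $t$ if this holds for all $u$ supported on at most $t$ groups.

**Theorem 1** ([7, Theorem 1.2], with constants rounded up). *If the measurement matrix has the RIP of order $2t$ with constant $1/4$, then every solution of (1) satisfies*

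$$\|\hat x-x\|_2\le6\,\sigma_t(x,\ell_1)/\sqrt t+12\epsilon.$$

The next lemma is the group version of the null space criterion in [8].

**Lemma 1.** $N_k(A;X,Y)\le D_k(A;X,Y)\le2N_k(A;X,Y)$.

**Proof:** Suppose (5) holds and $h\in\ker A$. The vector $x=h_{\Lambda^c}$ has the same measurements as $-h_\Lambda$, which is recovered exactly. Applying (5) to $x$ gives (6) with $N=D$. Conversely, let $\Delta(y)$ minimize $\sigma_{k,\mathcal G}(z,X)$ subject to $Az=y$. Apply (6) to $h=\Delta(Ax)-x$, with $\Lambda,\Lambda'$ attaining the sparsity indices of $x$ and $\Delta(Ax)$, and use (4). ∎

## 5 Main Results

**Theorem 2.** *Suppose $\|\cdot\|_X$ is $q$-concave, where $2\le q\le\infty$, and $A\in\mathbb R^{m\times n}$. There is a matrix $H$, depending only on $A$, $X$ and $\mathcal G$, such that*

$$\|z\|_Z:=\sum_{i=1}^g\|HAz_{G_i}\|_2\le\|z\|_X\quad\text{for all }z, \tag{7}$$

*and the following holds. Let $\|\cdot\|_Y$ be any norm, and let $k,s$ be integers with $1\le s\le k/(2l)$ and $N_k(A;X,Y)<\infty$. Then $\|\cdot\|_Z$ is a decomposable norm, and*

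$$N_{k-sl}(A;Z,Y)\le7\,(m/s)^{1-1/q}\,N_k(A;X,Y). \tag{8}$$

*Consequently $D_{k-sl}(A;Z,Y)\le14\,(m/s)^{1-1/q}\,D_k(A;X,Y)$.*

A few comments precede the proof. Neither $n$ nor $g$ appears in (8), and no RIP is assumed. For $l=1$, $s=\lfloor k/2\rfloor$ and the usual sample size $m=O(k\log(en/k))$, the loss is only logarithmic. The norm (7) is the standardized group LASSO penalty of [18], with equal group weights, for the matrix $HA$. It does not depend on $Y$ or $k$.

Only $\ker A$ matters in (6), and the bound (8) increases with $m$. So we may assume that $A$ has rank $m\ge1$, and we may multiply it on the left by an invertible matrix. The first lemma chooses that matrix.

**Lemma 2.** *After left multiplication of $A$ by an invertible matrix, the seminorm $\|z\|_Z=m^{-1}\sum_i\|Az_{G_i}\|_2$ satisfies $\|z\|_Z\le\|z\|_X$. Moreover, there is a finitely valued random vector $\zeta$ with $\|\zeta\|_Z=\|\zeta\|_X=1$ and*

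$$\mathbb E\sum_i\|A\zeta_{G_i}\|_2\,\theta_i\theta_i^T=I_m, \tag{9}$$

*where $\theta_i=A\zeta_{G_i}/\|A\zeta_{G_i}\|_2$, and $\theta_i=0$ if $A\zeta_{G_i}=0$.*

**Proof:** Consider the $m\times m$ matrices $B$ such that $\sum_i\|BAz_{G_i}\|_2\le m\|z\|_X$ for all $z$. They form a neighborhood of zero, which is compact because $A$ is onto. Choose $B$ maximizing $|\det B|$, and replace $A$ by $BA$. This gives the first claim.

By maximality, the compact set $\mathcal C=\{z:\|z\|_Z=\|z\|_X=1\}$ is nonempty. Define

$$V(z)=\sum_i\frac{(Az_{G_i})(Az_{G_i})^T}{\|Az_{G_i}\|_2},$$

omitting the terms with $Az_{G_i}=0$. The map $V$ is continuous, and $\operatorname{tr}V(z)=m$ on $\mathcal C$. It suffices to show that $I_m$ lies in the convex hull of $V(\mathcal C)$.

If it does not, separate it from this hull by a symmetric matrix $M$. Since all the traces equal $m$, we can subtract a multiple of the identity from $M$ so that

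$$\operatorname{tr}M>0>\max_{z\in\mathcal C}\operatorname{tr}(MV(z)).$$

For $\|z\|_X=1$, the inequality $\sqrt{a^2+b}\le a+b/(2a)$ gives

$$\sum_i\|(I+\tau M)Az_{G_i}\|_2\le m\|z\|_Z+\tau\operatorname{tr}(MV(z))+\tfrac12m\tau^2\|M\|_{\rm op}^2.$$

Near $\mathcal C$, the trace term is negative and bounded away from zero. On the rest of the unit sphere, $\|z\|_Z$ is bounded away from $1$. So the right side is at most $m$ on the whole sphere when $\tau>0$ is small. But then $\det(I+\tau M)>1$ contradicts maximality. ∎

From now on $A$ is normalized as in Lemma 2. The next lemma represents every measurement vector by a sparse vector plus a small remainder.

**Lemma 3.** *Let $s\ge1$ be an integer and $\kappa=s^{-1/2}(s/m)^{1/q}$. For every $y\in\mathbb R^m$ there is a vector $v(y)=p(y)+r(y)$ such that $Av(y)=y$, the vector $p(y)$ is supported on at most $s$ groups, and*

$$\|r(y)\|_X\le\kappa\|y\|_2. \tag{10}$$

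*In addition, $\|v(y)\|_2\le C_A\|y\|_2$ with $C_A$ independent of $y$.*

**Proof:** Set $v(0)=0$, and let $y\ne0$. For a collection $J$ of groups, let $L_J$ be the span of the corresponding columns of $A$. Choose $J$ to minimize

$$\operatorname{dist}(y,L_J)^2+|J|\,\|y\|_2^2/s. \tag{11}$$

Comparison with the empty collection gives $|J|\le s$. Let $p(y)$ be the least squares solution of minimum Euclidean norm supported on $J$, and put $w=y-Ap(y)$. Then $\|w\|_2\le\|y\|_2$. Adding $G_i$ to $J$ would reduce the squared distance by at least $\langle\theta_i,w\rangle^2$. Hence, for every value of $\zeta$ and every $i$,

$$|\langle\theta_i,w\rangle|\le\|y\|_2/\sqrt s. \tag{12}$$

Define

$$r(y)=\mathbb E\sum_i\langle\theta_i,w\rangle\,\zeta_{G_i}. \tag{13}$$

By (9), $Ar(y)=w$. For $q=\infty$, the bound (10) follows from (4) and (12).

Suppose $q<\infty$. Fix a value of $\zeta$ and put $\nu_i=\|A\zeta_{G_i}\|_2/m$, so that $\sum_i\nu_i=1$. For real $\alpha_i$ and small $\tau>0$, inequality (3) and $\|\cdot\|_Z\le\|\cdot\|_X$ give

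$$\tau\Big\|\sum_i\alpha_i\zeta_{G_i}\Big\|_X^q+\Big(\sum_i\nu_i(1-\tau|\alpha_i|^q)^{1/q}\Big)^q\le\|\zeta\|_X^q=1.$$

Expanding to first order in $\tau$ yields $\|\sum_i\alpha_i\zeta_{G_i}\|_X^q\le\sum_i\nu_i|\alpha_i|^q$. Therefore Jensen's inequality, (12) and (9) imply that

$$\|r(y)\|_X^q\le\mathbb E\sum_i\nu_i|\langle\theta_i,w\rangle|^q\le\Big(\frac{\|y\|_2}{\sqrt s}\Big)^{q-2}\frac{\|w\|_2^2}{m}\le\kappa^q\|y\|_2^q.$$

Finally, $v(y)$ is obtained from $y$ by one of finitely many linear maps, which gives the last claim. ∎

The map $v$ is not linear. However, its departure from linearity is a null vector that is nearly sparse, and can therefore be controlled by (6).

**Proof of Theorem 2:** Write $N=N_k(A;X,Y)$. Since $N<\infty$, no nonzero null vector is supported on one group. So $\|\cdot\|_Z$ is a norm, and it is clearly decomposable. By (4) and (6),

$$\|u+e\|_Y\le N\|e\|_X \tag{14}$$

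whenever $u+e\in\ker A$ and $u$ is supported on the union of two group $k$-sparse sets.

Let $h\in\ker A$, let $\Lambda,\Lambda'$ be group $(k-sl)$-sparse, and put $f=h_{(\Lambda\cup\Lambda')^c}$. If $f=0$ then $h=0$. Otherwise, let $\xi$ be the random vector that equals $f_{G_i}/\pi_i$ with probability $\pi_i=\|f_{G_i}\|_Z/\|f\|_Z$. Then $\mathbb E\xi=f$ and $\|A\xi\|_2=m\|f\|_Z$.

For $j\ge0$, let $U_j$ be $h-f$ plus the average of $2^js$ independent copies of $\xi$. Thus $\mathbb EU_j=h$, and $AU_j$ has mean zero. Computing its variance gives

$$\mathbb E\|AU_j\|_2\le2^{-j/2}\beta,\qquad\beta:=m\|f\|_Z/\sqrt s. \tag{15}$$

Define $F(z)=z-v(Az)$, which belongs to $\ker A$, and let $c_j=\mathbb E\|F(U_j)\|_Y$.

The vector $U_0-p(AU_0)$ is supported on $\Lambda\cup\Lambda'$ and at most $2s$ further groups. Attach at most $s$ of these groups to each of $\Lambda$ and $\Lambda'$. Both resulting sets are group $k$-sparse, so (14), (10) and (15) give

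$$c_0\le N\kappa\beta.$$

Next, $U_{j+1}$ has the distribution of $(U+U')/2$, where $U,U'$ are independent copies of $U_j$. With $y=AU$ and $y'=AU'$,

$$F\Big(\frac{U+U'}2\Big)=\frac{F(U)+F(U')}2+\Big[\frac{v(y)+v(y')}2-v\Big(\frac{y+y'}2\Big)\Big].$$

The bracket lies in $\ker A$. Its three $p$-terms occupy at most $3s$ groups, which fit into two group $k$-sparse sets because $2sl\le k$. Applying (14), with $e$ the combination of the three $r$-terms, gives

$$c_{j+1}\le c_j+N\kappa\beta\,\big(2^{-j/2}+2^{-(j+1)/2}\big).$$

Summing the geometric series, we obtain $c_j\le(4+2\sqrt2)N\kappa\beta\le7N\kappa\beta$ for all $j$.

Finally, $h=\mathbb EF(U_j)+\mathbb Ev(AU_j)$, and the last term tends to zero by Lemma 3 and (15). Hence

$$\|h\|_Y\le7N\kappa\beta=7N(m/s)^{1-1/q}\|f\|_Z.$$

This is (8). The statement about decoders follows from Lemma 1. ∎

The decoder of Lemma 1 is not a convex program. We now replace it by one, and restore the full order $k$. Choose an invertible block diagonal matrix $W$ such that

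$$\|z\|_Z=\|Wz\|_{\rm GL},\qquad\text{where }\|u\|_{\rm GL}:=\sum_i\|u_{G_i}\|_2.$$

Let $t$ be the largest number of groups in a group $k$-sparse set.

**Theorem 3.** *In the setting of Theorem 2, suppose $\Phi$ has the block RIP of order $2t$ with constant $1/4$. Let $\tilde A$ consist of the rows of $A$ and of $\Phi W$. If $\|y-\tilde Ax\|_2\le\epsilon$, and $\hat x$ minimizes $\|z\|_Z$ subject to $\|y-\tilde Az\|_2\le\epsilon$, then*

$$\|\hat x-x\|_Y\le42\,(m/s)^{1-1/q}D_k(A;X,Y)\,\sigma_{k,\mathcal G}(x,Z)+C\epsilon.$$

*Here $\sigma_{k,\mathcal G}(x,Z)\le\sigma_{k,\mathcal G}(x,X)$. The constant $C$ may depend on the matrices and norms, but not on $x$, $y$ or $\epsilon$.*

**Proof:** The first step is the standard argument of [7, 10]. Given $u$, sort its groups by decreasing Euclidean norm, and collect them $t$ at a time into vectors $u_0,u_1,\dots$. Then $\sum_{j\ge1}\|u_j\|_2\le\|u\|_{\rm GL}/\sqrt t$. The block RIP and polarization give

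$$\tfrac34\|u_0\|_2^2\le\|\Phi u_0\|_2^2\le\sqrt{5/4}\,\|u_0\|_2\|\Phi u\|_2+\tfrac14\|u_0\|_2\sum_{j\ge1}\|u_j\|_2.$$

Hence $\|u_\Lambda\|_{\rm GL}\le\frac13\|u\|_{\rm GL}+\frac32\sqrt t\,\|\Phi u\|_2$ whenever $\Lambda$ is a union of at most $t$ groups.

Let $h=\hat x-x$, so that $\|\tilde Ah\|_2\le2\epsilon$, and let $\Lambda$ attain $\sigma=\sigma_{k,\mathcal G}(x,Z)$. Minimality and decomposability give $\|h\|_Z\le2\|h_\Lambda\|_Z+2\sigma$. Taking $u=Wh$ above yields

$$\|h\|_Z\le6\sigma+18\sqrt t\,\epsilon.$$

Now apply (8), with $\Lambda=\Lambda'=\emptyset$ in (6), to the null vector $h-A^+Ah$. Since $A^+Ah=O(\epsilon)$, Lemma 1 completes the proof. ∎

For Euclidean error, no weights are needed at all.

**Theorem 4.** *Let $l=1$, let $\|\cdot\|_X$ be $q$-concave, and let $A\in\mathbb R^{m\times n}$. Suppose $N_k(A;X,\ell_\infty)\le D<\infty$ for some $k\ge1$. This holds in particular if $D_k(A;X,\ell_2)\le D$. Then there is a set $T$ with $|T|\le2m$ such that*

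$$\|z_{T^c}\|_1\le2D\sqrt m\,(m/k)^{1/2-1/q}\,\|z\|_X\quad\text{for all }z. \tag{16}$$

*Consequently, the LASSO (1), used with any matrix having the RIP of order $6m$ with constant $1/4$, satisfies*

$$\|\hat x-x\|_2\le7D\,(m/k)^{1/2-1/q}\,\sigma_m(x,X)+12\epsilon. \tag{17}$$

**Proof:** As before, we may assume for (16) that $A$ has rank $m$ and is normalized as in Lemma 2. Let $a_i$ be its $i$-th column, and put $\mu_i=\|a_i\|_2\,\mathbb E|\zeta_i|$. Then $\sum_i\mu_i=m$, so $T=\{i:\mu_i>1/2\}$ has at most $2m$ elements.

Fix $i\notin T$. Repeat the construction of Lemma 3 with $y=a_i$ and $s=k$, but minimize (11) only over sets $J$ not containing $i$. Then $|J|\le k$, and (12) holds for every index other than $i$. So the proof of (10) applies to $r$ with its $i$-th entry deleted. By (13), the deleted entry satisfies $|r_i|\le\mu_i\le1/2$.

The vector $h=e_i-p-r$ belongs to $\ker A$. Applying (6) with the sets $\{i\}$ and $J$ gives

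$$\tfrac12\le|h_i|\le D\kappa\|a_i\|_2.$$

Multiply by $2|z_i|$, sum over $i\notin T$, and use $\sum_i|z_i|\,\|a_i\|_2\le m\|z\|_X$. This proves (16), because $\kappa m=\sqrt m\,(m/k)^{1/2-1/q}$.

If $S$ attains $\sigma_m(x,X)$, then $\sigma_{3m}(x,\ell_1)\le\|x_{(S\cup T)^c}\|_1$. So (17) follows from (16) with $z=x_{S^c}$ and Theorem 1 with $t=3m$. ∎

The last theorem shows that the factor in Theorem 2 has the right order for every $q$. This remains so even if the decomposable norm is allowed a new and much larger matrix.

**Theorem 5.** *Let $l=1$, let $k\ge1$ and $\rho\ge2000$ be integers, and let $n=k\rho^3$. There exist a matrix $A$ with at most $75k\rho$ rows and a norm $\|\cdot\|_Y$ with the following property. For every $q\in[2,\infty]$, every decomposable norm $\|\cdot\|_Z\le\|\cdot\|_q$, every matrix $A'$ with at most $k\rho^2$ rows, and every order $k'$,*

$$N_{k'}(A';Z,Y)\ge\tfrac16\,(\rho/48)^{1-1/q}\,N_k(A;\ell_q,Y).$$

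The construction uses expanders as in [5] and polynomial matrices as in [9], with long rows cut into short ones. Let $\|z\|_{(K)}$ denote the sum of the $K$ largest magnitudes in $z$, or $\|z\|_1$ if $K\ge n$.

**Lemma 4.** *Let $a,k\ge1$ and $\rho\ge2000$ be integers, with $k\rho\le n\le k\rho^a$. Put $b=\lceil n/(k\rho)\rceil$ and $K=16akb$. There is a matrix with at most $25ak\rho$ rows whose null vectors satisfy*

$$\|h\|_{(K)}\le3\|h_{S^c}\|_{(K)}\ \text{ for all }|S|\le2k,\qquad\|h\|_\infty\le a\|h\|_{(K)}/\sqrt k. \tag{18}$$

**Proof:** Take $d=8a$ bands of $k\rho$ rows. In each column, put a single $1$ in each band, at independent uniform positions. For a fixed set of $j\le2k$ columns, expose their $jd$ ones in turn, and call a one a *repeat* if its row is already occupied. Each is a repeat with conditional probability at most $j/(k\rho)$. So the probability that some $j$ columns have at least $jd/4$ repeats is at most

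$$\Big(\frac{en}j\Big)^j\Big(\frac{4ej}{k\rho}\Big)^{2aj}\le\Big[\frac e2\Big(\frac{64e^2}\rho\Big)^a\Big]^j\le3^{-j}.$$

These bounds sum to less than $1$. Fix a matrix with no such set of columns, and split each row into as few rows as possible with at most $b$ ones each. This creates no repeats and adds at most $dn/b$ rows. The resulting matrix $B$ has at most $16ak\rho$ rows.

Order the columns in $S$ by decreasing $|h_i|$, and let $n_i$ be the number of repeats in column $i$. The first $j$ columns have at most $jd/4$ repeats, so summation by parts gives $\sum_{i\in S}n_i|h_i|\le d\|h_S\|_1/4$. Therefore

$$\|Bh_S\|_1\ge\sum_{i\in S}(d-2n_i)|h_i|\ge d\|h_S\|_1/2.$$

The rows that meet $S$ meet at most $2kdb=K$ columns. So $Bh=0$ implies $\|Bh_S\|_1\le d\|h_{S^c}\|_{(K)}$. This proves the first inequality in (18).

For the second, let $d'=\lceil\sqrt k\rceil$, and choose a prime $Q\in[d'\rho,2d'\rho]$. Since $Q^{a+1}\ge n$, we can label the columns by distinct polynomials of degree at most $a$ over $\mathbb F_Q$. For each of $d'$ fixed points, and each value in $\mathbb F_Q$, append the row indicating the polynomials that take that value at that point. Split these rows, as before, into rows with at most $d'b$ ones. This gives at most $d'Q+n/b\le9k\rho$ new rows.

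The sum of the $d'$ new rows through column $i$ has the entry $d'$ in position $i$. It has at most $d'^2b\le K$ other nonzero entries, each at most $a$. Hence $d'|h_i|\le a\|h\|_{(K)}$ for every null vector $h$. ∎

**Proof of Theorem 5:** Take $a=3$ in Lemma 4, so that $K=48k\rho^2\le n/2$, and let $\|\cdot\|_Y=\|\cdot\|_{(K)}$. By (18) and Hölder's inequality,

$$N_k(A;\ell_q,Y)\le3K^{1-1/q}.$$

Write $\|z\|_Z=\sum_iw_i|z_i|$. Evaluating at the all-ones vector gives $\sum_iw_i\le n^{1/q}$, so each of the $K$ smallest weights is at most $2n^{1/q-1}$. The matrix $A'$ has a nonzero null vector $h$ supported on these $K$ coordinates. For this vector,

$$\|h\|_Y=\|h\|_1\ge\tfrac12n^{1-1/q}\|h\|_Z.$$

Comparing the two bounds gives the result. ∎

The dependence on $l$ in Theorem 2 is also unavoidable. Take $\rho\ge l$ in this example, and enlarge each coordinate to a group by attaching $l-1$ new coordinates. Measure the new coordinates by a separate matrix with $2kl$ rows, any $2kl$ columns of which are independent. Add their $\ell_1$-norm to $X$, and a sufficiently small multiple of it to $Y$. The norm $X$ remains $q$-concave. Both estimates above persist, the first now at order $kl$, and there are at most $77k\rho$ rows.

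## 6 Special Cases

**Overlapping groups.** Let $\mathcal N_1,\mathcal N_2,\dots$ be arbitrary sets covering $\{1,\dots,n\}$, and let

$$\|z\|_X=\sum_j\omega_j\|z_{\mathcal N_j}\|_2,\qquad\omega_j>0.$$

This includes the group LASSO and sparse group LASSO norms, and no tree structure is required. By Minkowski's inequality, the norm is 2-concave with respect to singletons. For $6m\le n$, define

$$\lambda=\max_{|T|\le2m}\ \min_{\|z_{T^c}\|_1=1}\|z\|_X.$$

For any partition and any $k\ge l$, we have $\sigma_{k,\mathcal G}(x,X)\le\sigma_1(x,X)$. So (16) shows that every matrix with $m$ rows satisfies

$$D_k(A;X,\ell_2)\ge\frac1{2\lambda\sqrt m}.$$

By the last step in the proof of Theorem 4, the LASSO with a matrix having the RIP of order $6m$ attains the constant $7/(2\lambda\sqrt m)$ for every $k\le m$. One matrix and one algorithm do this for all such norms simultaneously.

**Penalty norms.** Let $\|\cdot\|_P$ be any sign-invariant penalty, such as a sorted $\ell_1$-norm. Suppose that minimizing it recovers every vector supported on a group $k$-sparse set from noiseless measurements, where $k\ge4l$. Then $\|h_\Lambda\|_P\le\|h_{\Lambda^c}\|_P$ for all $h\in\ker A$ and all group $k$-sparse $\Lambda$. Hence $N_{\lfloor k/2\rfloor}(A;P,P)\le2$. Theorem 2 gives a decomposable norm $\|\cdot\|_Z\le\|\cdot\|_P$ such that

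$$\|h\|_Z\le\|h\|_P\le\frac{14\,m}{\lfloor k/(4l)\rfloor}\,\|h\|_Z\quad\text{for all }h\in\ker A.$$

Thus exact recovery alone forces the penalty to be close to a decomposable norm on the null space.

**Norms without sign invariance.** Suppose only that deleting groups never increases $\|\cdot\|_X$. Then $\max_\pm\|\sum_i\pm z_{G_i}\|_X$ is sign-invariant and lies between $\|z\|_X$ and $2\|z\|_X$. So Theorem 2 holds with $q=\infty$ and doubled constants.

Some such hypothesis is needed. Let $l=1$, and let $A$ have $m=2k$ rows, with any $2k$ columns independent. For large $L$, the norm $\|z\|_X=\|z\|_2+L\|Az\|_2$ has $N_k(A;X,\ell_2)\le1$. Suppose that $\sum_iw_i|z_i|\le\|z\|_X$ for all $z$, and that $\|h\|_2\le\Gamma\sum_iw_i|h_i|$ on $\ker A$.

A null vector supported on the $m+1$ smallest weights shows that all but at most $m$ weights are at least $1/(\Gamma\sqrt{m+1})$. An extreme point of $\ker A\cap[-1,1]^n$ has at least $n-m$ entries of modulus one, and its $X$-norm is at most $\sqrt n$. Therefore

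$$\Gamma\ge\frac{n-2m}{\sqrt{n(m+1)}},$$

which is unbounded although $m/k=2$.

## 7 Sample Sizes

By the union bound of [4], used as in [1, Section 7], a normalized Gaussian matrix with $O(tl+t\log(eg/t))$ rows has the block RIP required in Theorem 3 with high probability. For groups of equal size, the number of appended rows is therefore $O(k+t\log(eg/t))$, the usual count for the group RIP. Likewise, $O(m\log(en/m))$ rows suffice for (17).

Theorem 4 also gives lower bounds. We apply it to $\ell_q$ for $2\le q\le\infty$, extending the result of [8] for $q=2$. Let $m\le n/4$, and take $z$ in (16) to be the indicator of $T^c$. Then every matrix with $m$ rows satisfies

$$D_k(A;\ell_q,\ell_q)\ge D_k(A;\ell_q,\ell_\infty)\ge\tfrac14\,(n/m)^{1-1/q}\,k^{1/2-1/q}. \tag{19}$$

For $\ell_q$ error, (19) is sharp up to a factor $O(\log(en/m))$ whenever $m\ge Ck\log(en/k)$, with $C$ a large absolute constant. To see this, divide the coordinates into $\lceil n/n_0\rceil$ blocks of length at most $n_0$, and use the LASSO on each block with $O(k\log(en_0/k))$ rows. Applying Theorem 1 and Hölder's inequality on each block, and summing $q$-th powers, gives

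$$\|\hat x-x\|_q\le6\,n_0^{1-1/q}k^{-1/2}\sigma_k(x,\ell_q).$$

For a large absolute constant $C'$, the choice $n_0=\min\{n,\lceil C'k(n/m)\log(en/m)\rceil\}$ uses at most $m$ rows.

For $\ell_\infty$ error, no logarithm is needed when the parameters are polynomially related. Fix an integer $a$, and suppose that $n/k\le(m/k)^a$ and that $m/k$ is sufficiently large in terms of $a$. Apply Lemma 4 with $2a$ in place of $a$ and $\rho=\lfloor m/(50ak)\rfloor$. Then $K=O_a(kn/m)$, and Lemma 1 gives

$$D_k(A;\ell_q,\ell_\infty)\le12aK^{1-1/q}/\sqrt k.$$

This matches (19) up to a constant depending only on $a$, so the dependence on $m$ and $k$ in (16) is sharp as well. In particular, when both the sparsity index and the error are measured in $\ell_\infty$, the best constant in this range has order $n\sqrt k/m$.

## 8 Conclusions

Among sign-invariant approximation norms, the decomposability assumed in [1] costs at most a constant multiple of the number of measurements per active group, and in the worst case it costs that much. For Euclidean error and 2-concave norms, including group norms with arbitrary overlap, the ordinary LASSO is optimal within an absolute constant after logarithmic oversampling. The norm in Theorem 2 comes from a determinant maximization with infinitely many constraints, and we have not addressed whether it can be computed efficiently.

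## References

1. E. Ahsen and M. Vidyasagar, Near-ideal behavior of compressed sensing algorithms, arXiv:1401.6623, 2014.
2. M. E. Ahsen and M. Vidyasagar, Error bounds for compressed sensing algorithms with group sparsity: a unified approach, arXiv:1512.08673, 2015.
3. A. Backurs, P. Indyk, E. Price, I. Razenshteyn and D. P. Woodruff, Nearly-optimal bounds for sparse recovery in generic norms, with applications to $k$-median sketching, arXiv:1504.01076, 2015.
4. R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, A simple proof of the restricted isometry property for random matrices, *Constr. Approx.* 28 (2008).
5. R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss, Combining geometry and combinatorics: a unified approach to sparse signal recovery, *Proc. Allerton Conference*, 2008.
6. A. Bourrier, M. E. Davies, T. Peleg, P. Pérez and R. Gribonval, Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems, arXiv:1311.6239, 2013.
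7. E. J. Candès, The restricted isometry property and its implications for compressed sensing, *C. R. Math.* 346 (2008).
8. A. Cohen, W. Dahmen and R. DeVore, Compressed sensing and best $k$-term approximation, *J. Amer. Math. Soc.* 22 (2009).
9. R. DeVore, Deterministic constructions of compressed sensing matrices, *J. Complexity* 23 (2007).
10. Y. C. Eldar and M. Mishali, Robust recovery of signals from a structured union of subspaces, *IEEE Trans. Inform. Theory* 55 (2009).
11. F. John, Extremum problems with inequalities as subsidiary conditions, in *Studies and Essays Presented to R. Courant*, 1948.
12. N. J. Kalton, The three space problem for locally bounded F-spaces, *Compositio Math.* 37 (1978).
13. B. S. Kashin and V. N. Temlyakov, A remark on compressed sensing, *Math. Notes* 82 (2007).
14. D. R. Lewis, Finite dimensional subspaces of $L_p$, *Studia Math.* 63 (1978).
15. B. Maurey, Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$, *Astérisque* 11 (1974).
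16. S. Negahban, P. Ravikumar, M. J. Wainwright and B. Yu, A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers, *Statist. Sci.* 27 (2012).
17. G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–81.
18. N. Simon and R. Tibshirani, Standardization and the group lasso penalty, *Statist. Sinica* 22 (2012).
19. Y. Traonmilin, R. Gribonval and S. Vaiter, A theory of optimal convex regularization for low-dimensional recovery, arXiv:2112.03540, 2021.
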